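# Every Boolean threshold function extends to one with minimum specification number by adding $O(\log^2 n)$ variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** At least $N+1$ values are needed to distinguish a threshold function of $N$ Boolean variables from all other threshold functions. If $N+1$ values suffice, the function is said to have *minimum specification number*. We prove that every threshold function of $n$ variables is a restriction of a threshold function of $n+O(\log^2 n)$ variables with minimum specification number. Consequently, such functions of $N$ variables can require integer weights of size $2^{\frac12N\log_2N-O(N)}$, and there are $2^{(1-o(1))N^2}$ of them. They cannot be generated from finitely many functions by finitely many unary operations that increase the number of variables and have polynomially many outcomes. For operations of this kind, this answers a question of Lozin, Zamaraev, Zamaraeva and Zolotykh.

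*Keywords:* Boolean threshold function, Specification number, Restriction, Simplicial region

## 1. Introduction

In learning with a helpful teacher [4], the cost of a function is the least number of labelled examples that rule out every other function of a given class. This cost is called the *specification number*. In the class of threshold functions of $n$ Boolean variables it ranges from $n+1$ to $2^n$ [3,6]. We are concerned with the functions that are easiest to teach, and we write $\mathcal T_n$ for the set of threshold functions of $n$ variables with specification number $n+1$.

Anthony, Brightwell and Shawe-Taylor [3] showed that $\mathcal T_n$ contains the linear read-once functions with $n$ relevant variables, and conjectured that it contains nothing else. Counterexamples were found in [10]. Lozin, Zamaraev, Zamaraeva and Zolotykh [12] then introduced operations that produce new members of the class from old ones. These generate $\mathcal T_n$ for $n\le5$, and it was asked in [12] whether finitely many operations suffice for all $n$. Developing an observation of Zuev, Anthony [2] recently studied $\mathcal T_n$ as the set of simplicial regions of a hyperplane arrangement. He explained the operations of [12] in these terms and left the description of the class open.

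An obstacle emphasized in [12] is that the class is not closed under restrictions. Indeed, by [11], every member that is not linear read-once has a restriction with $k\ge3$ relevant variables and specification number $2k$. One would therefore like to know which functions occur as restrictions. Any structural property that holds throughout the class and survives the fixing of variables must also hold for them.

In the present paper we show that all threshold functions occur, and that very few variables need to be fixed:

> Every threshold function of $n$ variables is a restriction of a function in $\mathcal T_N$ with $N=n+O(\log^2n)$.

Thus a halfspace that needs exponentially many examples can always be taught as part of a slightly larger halfspace that needs as few as possible. Moreover, for any complexity measure that does not increase under restrictions, the worst case over $\mathcal T_N$ is at least the worst case over all threshold functions of $N-O(\log^2N)$ variables. We use the theorem to estimate the weights and the number of functions in $\mathcal T_N$. This gives a negative answer to the question of [12] for a class of operations that includes all those considered there.

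We are not aware of an earlier proof that every threshold function occurs as such a restriction, with any number of additional variables. A related universality theorem, which concerns minors of arrangements rather than simplicial regions, was proved by Kühne [9] for the resonance arrangement.

The additional variables are far too few to spell out the weights of the given function, since a single weight may need about $\frac12n\log_2n$ binary digits [1,5]. Instead, we reuse points that lie near its separating hyperplane. In Section 3 we add five variables and use a theorem of Shannon [14] to find a suitable hyperplane through exactly $n+1$ Boolean points. In Section 4 we specify an extension of the function by the minimum number of linear inequalities, a few of which do not come from Boolean points. In Section 5 we replace these exceptional inequalities by labelled examples. The main theorem and its consequences are in Section 6, and open problems are in Section 7. Section 2 contains the definitions and the known results that we use.

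## 2. Preliminaries

Let $B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. Logarithms are to base 2. In Sections 3–5 all implied constants are absolute. A *restriction* of a Boolean function is obtained by fixing some of its variables. Two functions are *congruent* if one becomes the other after renaming and negating variables.

### 2.1. Threshold functions and specifying sets

A function $f$ on $B^n$ is *threshold* if there are reals $w_0,\dots,w_n$ such that $f(x_1,\dots,x_n)=1$ exactly when $w_0+\sum w_ix_i>0$. By decreasing $w_0$ slightly, we may assume that this expression has no zero in $B^n$. A subset of $B^n$ *specifies* $f$ if no other threshold function agrees with $f$ on it. The specification number $\sigma(f)$ is the least size of such a subset.

**Theorem 1** ([3,6]). *Every threshold function $f$ of $n$ variables has $\sigma(f)\ge n+1$.*

**Lemma 1** ([3]). *If $n\ge2$, $f\in\mathcal T_n$ and $y$ is a new variable, then $f\vee y\in\mathcal T_{n+1}$.*

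### 2.2. Forms and frames

We identify a *point* $(x_1,\dots,x_N)\in B^N$ with the vector $(1,x_1,\dots,x_N)\in\mathbb R^{N+1}$, whose leading coordinate we call the zeroth. Span, rank and linear independence of points refer to these vectors. A *direction* is a vector with zeroth coordinate 0, such as a difference of two points. We write $\mathbf e_x$ for the unit direction of a variable $x$, $\mathbf 0$ for the point at which all variables are 0, and $\|\cdot\|$ for the maximum norm. When points or directions are concatenated, the zeroth coordinate is kept once.

A *form* on $B^N$ is a linear function $W$ on $\mathbb R^{N+1}$. Thus $W(\mathbf x)=w_0+\sum w_ix_i$ at a point $\mathbf x$, and $w_i=W(\mathbf e_{x_i})$ is the *weight* of $x_i$. The *zeros* of $W$ are the points of $B^N$ at which it vanishes.

**Definition 1.** Let $\mathcal F$ be a list of $N+1$ vectors of $\mathbb R^{N+1}$. A form is *admissible* if it is positive on every member of $\mathcal F$. We call $\mathcal F$ a *frame* on $B^N$ if

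1. an admissible form exists;
2. at each point of $B^N$, all admissible forms have the same non-zero sign;
3. the weight of each variable has the same non-zero sign in all admissible forms.

The *function of* $\mathcal F$ is the threshold function represented by the admissible forms. A member of $\mathcal F$ is *proper* if it is a point or the negative of a point, and *improper* otherwise.

**Lemma 2.** *If all members of a frame on $B^N$ are proper, then its function belongs to $\mathcal T_N$.*

**Proof.** Suppose a threshold function agrees with the function of the frame at the points occurring in the frame. Represent it by a form without zeros. This form is admissible, so the two functions coincide. Hence the specification number is at most $N+1$, and Theorem 1 gives equality. □

Shannon proved that an arrangement of finitely many hyperplanes through the origin of a real vector space has a simplicial region whenever the normals span the space. In terms of the normals, this reads as follows.

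**Theorem 2** ([14]). *Let $X$ be a finite set of non-zero vectors spanning $\mathbb R^{n+1}$. There are a basis $\mathbf b_0,\dots,\mathbf b_n\in X$ and signs $\varepsilon_0,\dots,\varepsilon_n\in\{-1,1\}$ such that the coordinates of each vector of $X$ in the basis $\varepsilon_0\mathbf b_0,\dots,\varepsilon_n\mathbf b_n$ are all non-negative or all non-positive.*

We also need a standard fact, proved by rounding coefficients to integers.

**Observation 1.** *Fix a norm. If a space $H$ is spanned by at most $d$ integer vectors of norm at most $R$, then every vector of $H$ is within distance $dR$ of an integer vector of $H$.*

## 3. A hyperplane through few Boolean points

A hyperplane spanned by Boolean points may contain exponentially many of them. The following consequence of Theorem 2 allows us to discard all but a basis.

**Lemma 3.** *Let $X\subseteq B^n$ span $\mathbb R^{n+1}$. There is a form $\varphi$ such that $\{\mathbf x\in X:|\varphi(\mathbf x)|=1\}$ is a basis of $\mathbb R^{n+1}$.*

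**Proof.** Take $\mathbf b_i$ and $\varepsilon_i$ from Theorem 2 and define $\varphi$ by $\varphi(\mathbf b_i)=\varepsilon_i$. Suppose that $\mathbf x\in X$ and $\varphi(\mathbf x)=\varepsilon\in\{-1,1\}$. Write $\varepsilon\mathbf x=\sum c_i\varepsilon_i\mathbf b_i$. Applying $\varphi$ gives $\sum c_i=1$, so all $c_i$ are non-negative. The zeroth coordinate gives $\varepsilon=\sum c_i\varepsilon_i$, so $\varepsilon_i=\varepsilon$ whenever $c_i>0$. Hence $\mathbf x$ is a convex combination of the $\mathbf b_i$. Being a vertex of the cube, it is one of them. □

For a form $U$, let $H(U)$ be the space of directions on which $U$ vanishes. Our forms may have very large weights, but we will make sure that $H(U)$ has a basis of short integer directions.

**Claim 1.** *Let $U$ be a form on $B^d$ whose weights are integers with greatest common divisor 1. If $H(U)$ has a basis of integer directions of norm at most $R$, then there is an integer direction $\mathbf k$ with $U(\mathbf k)=1$ and $\|\mathbf k\|\le2dR$.*

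**Proof.** Take an integer direction $\mathbf k'$ with $U(\mathbf k')=1$. Put $\mathbf p=\mathbf e_x/U(\mathbf e_x)$ for a variable $x$ of non-zero weight. Then $\|\mathbf p\|\le1$ and $\mathbf k'-\mathbf p\in H(U)$. By Observation 1, some integer $\mathbf s\in H(U)$ is within $dR$ of $\mathbf k'-\mathbf p$. Take $\mathbf k=\mathbf k'-\mathbf s$. □

**Lemma 4.** *Let $U$ be a rational form on $B^d$ with a zero $\mathbf z$, and let $\mathbf t_1,\dots,\mathbf t_{d-1}$ be a basis of $H(U)$ consisting of integer directions of norm at most $R$. Then there are a rational form $U'$ with $U'(\mathbf z)=0$ and an integer direction $\mathbf t$ with $\|\mathbf t\|\le8dR$ such that*

1. *$\mathbf t_1,\dots,\mathbf t_{d-2},\mathbf t$ is a basis of $H(U')$;*
2. *$U'$ has the sign of $U$ at every point where $U\ne0$;*
3. *all zeros of $U'$ lie in $\mathbf z+\operatorname{span}(\mathbf t_1,\dots,\mathbf t_{d-2})$.*

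**Proof.** Multiply $U$ by a positive number so that Claim 1 applies, and take $\mathbf k$ from that claim. Since $U(\mathbf z)=0$, the values of $U$ at points are integers. Let $A$ be the form that vanishes on $\mathbf z,\mathbf k,\mathbf t_1,\dots,\mathbf t_{d-2}$ and has $A(\mathbf t_{d-1})=1$. Let $\alpha>0$ be the maximum of $A$ on the unit ball of $H(U)$, attained at $\mathbf p$.

If $\mathbf x$ is a point with $U(\mathbf x)\neq0$, then $(\mathbf x-\mathbf z)/U(\mathbf x)-\mathbf k$ lies in $H(U)$ and has norm at most $3dR$. Therefore
$$|A(\mathbf x)|\le3dR\alpha\,|U(\mathbf x)|. \tag{1}$$
Choose an integer $\mathbf s\in H(U)$ within $dR$ of $5dR\,\mathbf p$. Then $\|\mathbf s\|\le6dR$ and $A(\mathbf s)\ge4dR\alpha$. Put
$$U'=U+A/A(\mathbf s),\qquad \mathbf t=\mathbf k-\mathbf s.$$
We have $U'(\mathbf t)=0$, $U'(\mathbf k)=1$ and $\mathbf t\notin H(U)$, which gives the first assertion. The second follows from (1). By the second assertion, a zero of $U'$ is a zero of both $U$ and $A$, which gives the third. □

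For a form $U$, define a norm on directions by
$$\|\mathbf p\|_U=\max(\|\mathbf p\|,|U(\mathbf p)|).$$

**Theorem 3.** *Let $f$ be a threshold function of $n\ge2$ variables, and let $d=n+5$. There is a form $U$ on $B^d$ with integer coefficients such that*

1. *for $\mathbf x\in B^n$, the value $U(\mathbf x,\mathbf 0)$ is positive if $f(\mathbf x)=1$ and negative otherwise;*
2. *$U$ has exactly $n+1$ zeros $\mathbf z_0,\dots,\mathbf z_n$, and they are linearly independent;*
3. *the directions $\mathbf t_i=\mathbf z_i-\mathbf z_0$, $i\in[n]$, extend to a basis $\mathbf t_1,\dots,\mathbf t_d$ of the space of directions, consisting of integer vectors with $\|\mathbf t_i\|_U\le n^{O(1)}$;*
4. *$U$ is positive at every point where one of the last two variables equals 1.*

**Proof.** The forms that are at least 1 on the true points of $f$ and at most $-1$ on its false points constitute a non-empty rational polyhedron containing no line. Let $v$ be a vertex of this polyhedron. Then $v$ is rational, and $X=\{\mathbf x\in B^n:|v(\mathbf x)|=1\}$ spans $\mathbb R^{n+1}$.

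Take $\varphi$ from Lemma 3, introduce variables $y_1,y_2,y_3$, and consider the three forms
$$U_0=v(\mathbf x)-y_1+y_2,\qquad y_1+y_2-1,\qquad \varphi(\mathbf x)+1-2y_3.$$
A point $\mathbf x\in B^n$ extends to a common zero of these forms exactly when $|v(\mathbf x)|=|\varphi(\mathbf x)|=1$, and the extension is then unique. So there are $n+1$ common zeros $\mathbf z_0,\dots,\mathbf z_n$, and their projections to $B^n$ are linearly independent. Put $\mathbf t_i=\mathbf z_i-\mathbf z_0$ and $T=\operatorname{span}(\mathbf t_1,\dots,\mathbf t_n)$. All three forms vanish on $\mathbf z_0+T$, so the $\mathbf z_i$ are the only points in this set.

The directions $\mathbf t_1,\dots,\mathbf t_n,\mathbf e_{y_3},\mathbf e_{y_1}+\mathbf e_{y_2}$ form a basis of $H(U_0)$. Use Lemma 4 to replace $\mathbf e_{y_1}+\mathbf e_{y_2}$ by a direction $\mathbf t_{n+1}$, obtaining a form $U_1$. Use it again to replace $\mathbf e_{y_3}$ by a direction $\mathbf t_{n+2}$, obtaining $U_2$. Every zero of $U_2$ is a zero of $U_1$, and hence lies in
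$$(\mathbf z_0+T+\mathbb R\mathbf e_{y_3})\cap(\mathbf z_0+T+\mathbb R\mathbf t_{n+1})=\mathbf z_0+T.$$
Thus the zeros of $U_2$ are exactly the $\mathbf z_i$. Also, $U_2(\mathbf x,\mathbf 0)$ has the sign of $v(\mathbf x)$.

Multiply $U_2$ by a positive number so that Claim 1 applies, and let $\mathbf t_{n+3}$ be the direction supplied by the claim. Let $\mathbf o$ be the direction whose coordinates are the signs of the weights of $U_2$. Since $U_2$ has a zero, $|U_2|\le U_2(\mathbf o)$ on $B^{n+3}$. Add two variables $y_4,y_5$ and put
$$U=U_2+2U_2(\mathbf o)(y_4+y_5),\qquad \mathbf t_{n+4}=\mathbf e_{y_4}-2\mathbf o,\qquad \mathbf t_{n+5}=\mathbf e_{y_5}-2\mathbf o.$$
Then $U(\mathbf t_{n+3})=1$ and $U$ vanishes on the other $\mathbf t_i$. All four assertions follow. □

## 4. A frame with few improper members

In this section we construct a frame whose function extends $f$. Its improper members will be short combinations of points of the following kind.

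**Definition 2.** Let $\mathcal F$ be a frame. A point $\mathbf q$ is *isolated* if
$$W(\mathbf h)<W(\mathbf q)\quad\text{and}\quad W(\mathbf h)<|W(\mathbf q)-W(\mathbf p)|$$
for every admissible form $W$, every improper member $\mathbf h$ and every point $\mathbf p\ne\mathbf q$. An *expansion of length* $L\ge1$ of an improper member $\mathbf h$ is an equality
$$\mathbf h=\sum_{j=0}^{L-1}2^j\sum_{i=1}^4(\mathbf q_{j,i,+}-\mathbf q_{j,i,-})$$
in which all points are isolated, the points $\mathbf q_{j,i,+}$ are pairwise distinct, and the points $\mathbf q_{j,i,-}$ are pairwise distinct.

Throughout the section $n$ is sufficiently large. We keep the notation of Theorem 3 and fix a positive integer $R\le n^{O(1)}$ with $\|\mathbf t_i\|_U\le R$ for all $i$. For a linear function $\delta$ on the directions of $B^d$, put
$$\|\delta\|^*=\max\{\delta(\mathbf p):\|\mathbf p\|_U\le1\}.$$

The basis $\mathbf t_1,\dots,\mathbf t_d$ may be so ill-conditioned that $\|\delta\|^*$ is exponentially larger than all the values $\delta(\mathbf t_i)$. Nevertheless, once one of these values dominates the rest, a single short integer direction controls $\|\delta\|^*$.

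**Lemma 5.** *There are an index $\ell\in[d]$ and an integer direction $\mathbf s$ with $\|\mathbf s\|_U\le7dR$ such that, for every linear function $\delta$,*
$$\delta(\mathbf t_\ell)\ge2\sum_{i\ne\ell}|\delta(\mathbf t_i)|\quad\Longrightarrow\quad\delta(\mathbf s)\ge\|\delta\|^*.$$

**Proof.** Let $\rho_1,\dots,\rho_d$ be the basis dual to $\mathbf t_1,\dots,\mathbf t_d$. Choose $\ell$ for which $\kappa=\|\rho_\ell\|^*$ is largest, and choose $\mathbf p$ with $\|\mathbf p\|_U\le1$ and $\rho_\ell(\mathbf p)=\kappa$. If $\delta=\sum\delta(\mathbf t_i)\rho_i$ satisfies the hypothesis, then
$$\|\delta\|^*\le\tfrac32\kappa\,\delta(\mathbf t_\ell),\qquad\delta(\mathbf p)\ge\tfrac12\kappa\,\delta(\mathbf t_\ell),$$
so $\delta(\mathbf p)\ge\|\delta\|^*/3$. By Observation 1 there is an integer direction $\mathbf s$ with $\|\mathbf s-6dR\,\mathbf p\|_U\le dR$. It satisfies $\delta(\mathbf s)\ge(2dR-dR)\|\delta\|^*\ge\|\delta\|^*$. □

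### 4.1. The ruler variables

An integer direction of norm less than $2^L$ can be written as $\sum_{j<L}2^j\mathbf p_j$ with all coordinates of $\mathbf p_j$ in $\{-1,0,1\}$, by writing the absolute value of each coordinate in binary. We call the $\mathbf p_j$ its *digits*.

Every direction of $B^d$ with coordinates in $\{-1,0,1\}$ is a sum of two differences of points at which $U>0$. Indeed, its last coordinate can be produced by two points whose penultimate variable is 1, and the remaining coordinates by two points whose last variable is 1.

Fix such representations for the zero direction and for all digits of the seven directions
$$\mathbf t_{n+1},\ \dots,\ \mathbf t_d,\qquad\mathbf t_\ell-2\sum_{i\neq\ell}\mathbf t_i,\qquad-42R\,\mathbf s. \tag{2}$$
Let $\mathbf q_5,\dots,\mathbf q_J$ be the points used in them. Then $J=O(\log n)$. Let $\mathbf q_1,\dots,\mathbf q_4$ be any points at which $U>0$, with $\mathbf q_1\ne\mathbf q_2$.

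Define $b$ by $2^{b-1}\le d<2^b$. We introduce $m=2+Jb$ *ruler variables* $y_1,\dots,y_m$ and put $N=d+m$. The variables $y_3,\dots,y_m$ are divided into $J$ consecutive *blocks* of length $b$. Let $\operatorname{val}_j(\mathbf y)$ be the number written in binary in block $j$, least significant digit first. The Hamming distance $\operatorname{dist}(\mathbf x,\mathbf q_j)$ is an affine function of $\mathbf x\in B^d$. We may therefore define forms on $B^N$ by
$$G_j=\operatorname{dist}(\mathbf x,\mathbf q_j)+\operatorname{val}_j(\mathbf y)-d,$$
$$V=M\,U(\mathbf x)+10\sum_{j=1}^J\Gamma^{j-1}G_j+2y_1+5y_2,$$
where $\Gamma=2^{b+1}$ and $M=10\Gamma^J$. Packing several equations into the digits of one is a standard device, familiar from reductions to the knapsack problem [7].

The *base part* of a point or direction of $B^N$ consists of its first $d$ variables. A point is *special* if, for some $j$, its base part is $\mathbf q_j$ and its block $j$ is zero.

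**Claim 2.** *The form $V$ has the following properties.*

1. *If points $\mathbf p,\mathbf p'$ have base parts $\mathbf x,\mathbf x'$, then $|V(\mathbf p-\mathbf p')-M\,U(\mathbf x-\mathbf x')|<M$. Moreover, $V(\mathbf p-\mathbf p')$ is either 0 or at least 2 in absolute value.*
2. *$V$ has exactly $n+1$ zeros $\tilde{\mathbf z}_0,\dots,\tilde{\mathbf z}_n$, with base parts $\mathbf z_0,\dots,\mathbf z_n$. It has the sign of $U$ at every point where $U\ne0$.*
3. *If $\mathbf q$ is special, then $V(\mathbf q)>0$ and no other point has the same value of $V$.*
4. *No weight of $V$ is zero.*

**Proof.** We have $|G_j(\mathbf p-\mathbf p')|\le d+2^b-1<\Gamma$. Hence the first quantity in assertion 1 is at most $10(\Gamma^J-1)+7<M$. The values of $V$ are congruent to $0,2,5$ or $7$ modulo 10, so no two differ by 1.

Reducing modulo 10 and then successively modulo $\Gamma$, we also see that two points have the same value of $V$ exactly when they have the same values of $y_1,y_2,G_1,\dots,G_J$ and $U$.

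Each $\mathbf z_i$ extends uniquely to a point $\tilde{\mathbf z}_i$ at which all these quantities vanish, since $0\le d-\operatorname{dist}(\mathbf z_i,\mathbf q_j)<2^b$. This determines the zeros of $V$. The statement about signs follows from assertion 1 with $\mathbf p'=\tilde{\mathbf z}_0$.

At a special point we have $U>0$ and $G_j=-d$ for the relevant $j$. The equality $G_j=-d$ forces the base part to be $\mathbf q_j$. The values of $y_1,y_2,G_1,\dots,G_J$ then determine all ruler variables. This proves assertion 3.

If a variable had weight zero, the set of zeros would be invariant under flipping it. Having at least three elements, this set would contain a parallelogram. But the $\tilde{\mathbf z}_i$ are linearly independent. □

Let $\gamma_i$ be the weight of $y_i$ in $V$. Then $\gamma_{i+1}/\gamma_i\in\{2,5/2,4\}$ and $M=4\gamma_m$. Define integer directions
$$\mathbf r_i=2\mathbf e_{y_{i+1}}-2\frac{\gamma_{i+1}}{\gamma_i}\mathbf e_{y_i}\quad(i\in[m-1]),\qquad\mathbf r=\sum_i\mathbf r_i,\qquad\mathbf g=\mathbf e_{y_2}-2\mathbf e_{y_1}.$$
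They have norm at most 8, and $V(\mathbf r_i)=0$, $V(\mathbf g)=1$.

Every integer direction $\mathbf p$ of $B^d$ is the base part of an integer direction $\tilde{\mathbf p}$ with $V(\tilde{\mathbf p})=0$ and $\|\tilde{\mathbf p}\|\le d\|\mathbf p\|_U$. To obtain it, put $-G_j(\mathbf p,0)$ in the first position of each block $j$, put $-4U(\mathbf p)$ in position $y_m$, and put 0 in the other ruler positions.

Define $\tilde{\mathbf s}$ and $\tilde{\mathbf t}_{n+1},\dots,\tilde{\mathbf t}_d$ in this way. For $i\in[n]$, put $\tilde{\mathbf t}_i=\tilde{\mathbf z}_i-\tilde{\mathbf z}_0$ instead. All these directions lie in $H(V)$ and have norm at most $P=7d^2R$.

### 4.2. The frame

Let $\mathcal F$ consist of the following $d+m+1=N+1$ vectors:

- $-\tilde{\mathbf z}_0$, and $\tilde{\mathbf z}_i$ for $i\in[n]\setminus\{\ell\}$;
- $\tilde{\mathbf t}_i$ for $n<i\le d$, $i\ne\ell$;
- $\mathbf r_1,\dots,\mathbf r_{m-1}$;
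- the two directions
$$\mathbf h_1=\tilde{\mathbf t}_\ell-2\sum_{i\neq\ell}\tilde{\mathbf t}_i-4dRP\,\mathbf r,\qquad\mathbf h_2=\mathbf g-42R\,\tilde{\mathbf s}.$$

The vectors in the first item are proper and the others are improper. The role of $\mathbf h_1$ is to enforce the hypothesis of Lemma 5. Then $\mathbf h_2$ forces every admissible form to be close to a multiple of $V$.

**Claim 3.** *The list $\mathcal F$ is a frame, and all special points are isolated. Every admissible form has the sign of $V$ at each point where $V\neq0$.*

**Proof.** The vectors $\tilde{\mathbf z}_0,\tilde{\mathbf t}_1,\dots,\tilde{\mathbf t}_d,\mathbf r_1,\dots,\mathbf r_{m-1}$ are linearly independent, as one sees by examining first the zeroth coordinate and then the base parts. The $N$ members of $\mathcal F$ other than $\mathbf h_2$ span the same space, so they are independent too. Since $V$ vanishes on them and $V(\mathbf h_2)=1$, a suitable small perturbation of $V$ is admissible.

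Now let $W$ be any admissible form. Put $a=W(\mathbf e_{y_m})/\gamma_m$ and $\eta=W(\mathbf r)>0$. On a direction with base part $\mathbf p$ and ruler part $\mathbf p'$, write
$$(W-aV)(\mathbf p,\mathbf p')=\delta(\mathbf p)+\sum_{i=1}^m\epsilon_ip'_i,$$
and put $\omega=\|\delta\|^*$. We have $\epsilon_m=0$, and the definition of $\mathbf r_i$ gives
$$|\epsilon_i|\le\tfrac12|\epsilon_{i+1}|+\tfrac14W(\mathbf r_i).$$
Summing over $i$ yields $\sum|\epsilon_i|\le\eta$. In particular,
$$|W(\tilde{\mathbf t}_i)-\delta(\mathbf t_i)|\le P\eta,\qquad|W(\tilde{\mathbf s})-\delta(\mathbf s)|\le P\eta. \tag{3}$$

Admissibility gives $W(\tilde{\mathbf t}_i)>0$ for all $i\neq\ell$. From $W(\mathbf h_1)>0$ and (3) we obtain
$$\delta(\mathbf t_\ell)-2\sum_{i\ne\ell}|\delta(\mathbf t_i)|>(4dRP-2dP)\eta\ge2RP\eta.$$
As $\delta(\mathbf t_\ell)\le R\omega$, it follows that $P\eta<\omega/2$. Lemma 5 gives $\delta(\mathbf s)\ge\omega$, and therefore $W(\tilde{\mathbf s})>\omega/2$. Now $W(\mathbf h_2)>0$ implies
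$$21R\omega<W(\mathbf g)\le a+2\eta<a+\omega.$$
Hence $a>20R\omega>0$. Scale $W$ so that $a=1$. Then
$$\eta<\omega<\frac1{20R}.$$

By (3), $W(\tilde{\mathbf t}_i)<0.1$ for all $i$. Also $W(\mathbf r_i)\le\eta$, $W(\mathbf h_1)<W(\tilde{\mathbf t}_\ell)$ and $W(\mathbf h_2)<W(\mathbf g)$. Thus
$$W(\mathbf h)<1.1\quad\text{for every improper member }\mathbf h. \tag{4}$$
Choose $i\in[n]\setminus\{\ell\}$. Then $0<-W(\tilde{\mathbf z}_0)<W(\tilde{\mathbf t}_i)<0.1$. If $\ell\le n$, then $W(\tilde{\mathbf t}_\ell)>W(\tilde{\mathbf t}_i)$, whence $W(\tilde{\mathbf z}_\ell)>W(\tilde{\mathbf z}_i)>0$. So the sign of $W$ is determined at every zero of $V$.

Next, let $\mathbf u$ be a difference of two points with $V(\mathbf u)\ne0$, and let $\mathbf p$ be its base part. By Claim 2, $|V(\mathbf u)|\ge2$ and $|U(\mathbf p)|<|V(\mathbf u)|/M+1$. Consequently $\|\mathbf p\|_U\le|V(\mathbf u)|$, and
$$|W(\mathbf u)-V(\mathbf u)|\le\omega|V(\mathbf u)|+\eta\le0.1\,|V(\mathbf u)|.$$
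Therefore $W(\mathbf u)$ has the sign of $V(\mathbf u)$, and $|W(\mathbf u)|\ge1.8$.

Applied to unit directions, this determines the signs of the weights. Applied to differences with $\tilde{\mathbf z}_0$, it shows that at every point with $V\ne0$, the form $W$ has the sign of $V$ and absolute value at least $1.7$. Hence $\mathcal F$ is a frame. The same bounds, together with (4) and assertion 3 of Claim 2, show that special points are isolated. □

**Claim 4.** *Each $\mathbf r_i$ has an expansion of length 4. Each of the at most seven other improper members has an expansion of length $O(\log n)$.*

**Proof.** Let $\mathbf h$ be an improper member, and choose $L$ with $\|\mathbf h\|<2^L$. We can take $L=4$ for the $\mathbf r_i$ and $L=O(\log n)$ for the others. As $n$ is large, $2L<2^b$. The base part of $\mathbf h$ is zero or is listed in (2). For $0\le j<L$, we write the $j$-th digit of $\mathbf h$ as a sum of four differences of special points.

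1. The base part of the digit is a sum of two differences of points among $\mathbf q_5,\dots,\mathbf q_J$. Extend both points of the first difference by writing the number $2j+1$ in blocks 1 and 2. Extend both points of the second by writing $2j+2$ there.
2. The part of the digit in blocks 2 and 4 is a difference of two Boolean vectors supported in these blocks. Give both the base part $\mathbf q_1$, and write $j+1$ in block 3.
3. The remaining ruler part is a difference of two Boolean vectors supported outside blocks 2 and 4. Give both the base part $\mathbf q_2$, and write $j+1$ in block 4.

All unspecified variables are set to 0, so the resulting points are special. It remains to see that points from different differences are distinct. Within one item, the numbers written in the blocks distinguish them. Items 2 and 3 use different base parts. Finally, blocks 1 and 2 are both non-zero in item 1, whereas one of them is zero in items 2 and 3. □

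Since $m=O(\log^2n)$, Theorem 3 and Claims 2–4 give the main result of the section.

**Theorem 4.** *Let $n$ be sufficiently large and let $f$ be a threshold function of $n$ variables. There is a frame on $B^N$, with $N=n+O(\log^2n)$, whose function becomes $f$ when the additional variables are set to 0. All its improper members have expansions, and the squares of their lengths sum to $O(\log^2n)$.*

## 5. Elimination of improper members

We now replace an inequality $W(\mathbf h)>0$ by one labelled example for each term of an expansion of $\mathbf h$. Geometrically, this is an iterated wedge over a facet, as in [8]. The examples are placed in different copies of the cube, indexed by a set $Y$ of Boolean points with exactly one linear dependence. We then extend the function to the copies outside $Y$, using one further example for each further dimension.

### 5.1. Two auxiliary statements

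For $L\ge1$, let $I=\{0,\dots,L-1\}\times[4]\times\{+,-\}$, and put $\lambda_{(j,i,\pm)}=\pm2^j$.

**Lemma 6.** *There are $e=O(L)$ and a family $Y=\{\mathbf 0\}\cup\{\mathbf y_\iota:\iota\in I\}$ of points of $B^e$ such that*

1. *up to a scalar, $\sum_\iota\lambda_\iota\mathbf y_\iota=0$ is the only linear relation among these points;*
2. *the span of $Y$ contains no other point of $B^e$;*
3. *each point of $Y$ has $O(1)$ non-zero coordinates.*

**Proof.** For $\mu\in\mathbb R^I$ and $\xi\subseteq I$, write $\mu(\xi)=\sum_{\iota\in\xi}\mu_\iota$. Index the coordinates of $B^e$ by $I$ itself and by all pairs and triples $\xi\subset I$ with $\lambda(\xi)=0$. On such a pair, $\lambda$ takes the values $2^j,-2^j$. On such a triple, it takes the values $\pm(2^j,2^j,-2^{j+1})$. Let $\mathbf y_\iota$ have a 1 in coordinate $\xi$ exactly when $\iota\in\xi$. Then $e=O(L)$, assertion 3 holds, and $\sum\lambda_\iota\mathbf y_\iota=0$.

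Let $I_j$ be the set of indices with first component $j$. If $\mu(\xi)=0$ for all our pairs, then $\mu=\theta_j\lambda$ on $I_j$ for some numbers $\theta_j$. If this also holds for the triples, then all $\theta_j$ are equal. So in any linear relation the coefficients of the $\mathbf y_\iota$ are proportional to $\lambda$. The zeroth coordinate then shows that the coefficient of $\mathbf 0$ vanishes. This proves assertion 1.

A point in the span of $Y$ has coordinates $\mu(\xi)\in B$ for some $\mu\in\mathbb R^I$. For each $j$, consider the $4\times4$ Boolean matrix with entries $\mu_{(j,i,+)}+\mu_{(j,i',-)}$. Each of its transversals sums to $\mu(I_j)$. Thus the numbers $\mu(I_j)$ are non-negative integers, and their sum $\mu(I)$ is 0 or 1.

If $\mu(I_j)=0$, the matrix is zero. Suppose that $\mu(I_j)=1$. At least one of $\mu_{(j,i,+)}$ and $\mu_{(j,i,-)}$ is independent of $i$, since otherwise the matrix would have three different entries. Hence the ones of the matrix fill exactly one row or exactly one column.

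It follows that there is a vector $\nu\in\mathbb R^I$, either zero or a unit vector, such that $\mu-\nu$ sums to zero on all our pairs. So $\mu-\nu=\theta_j\lambda$ on each $I_j$. For $j<L-1$, choose triples $\xi,\xi'$ avoiding the support of $\nu$, on which $\lambda$ takes the values $(2^j,2^j,-2^{j+1})$ and their negatives, respectively. Then
$$\mu(\xi)=2^{j+1}(\theta_j-\theta_{j+1})=-\mu(\xi').$$
Both $\mu(\xi)$ and $\mu(\xi')$ are non-negative, so $\theta_j=\theta_{j+1}$. Therefore $\mu-\nu$ is a multiple of $\lambda$, and the point belongs to $Y$. □

**Definition 3.** Let $S$ be a set of points of a cube. A *partial frame* on $S$ consists of a list $\mathcal G$ of $\operatorname{rank}S$ vectors in the span of $S$ and a non-empty set $\Delta$ of forms on the cube, such that

1. a form is positive on $\mathcal G$ if and only if it agrees on $S$ with a member of $\Delta$;
2. at each point of $S$, all members of $\Delta$ have the same non-zero sign.

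The next lemma is a general version of the operations of adding a variable [3] and extension on a variable [12]. Anthony [2] identified both with taking the product of a cone and a half-line.

**Lemma 7.** *Let $(\mathcal G,\Delta)$ be a partial frame on $S=\{\mathbf p\in S':A(\mathbf p)=0\}$, where $A$ is a form and $\operatorname{rank}S'=\operatorname{rank}S+1$. Suppose that a point $\mathbf k\in S'\setminus S$ satisfies*
$$\frac{W(\mathbf k)}{A(\mathbf k)}\le\frac{W(\mathbf p)}{A(\mathbf p)}\qquad\text{for all }W\in\Delta,\ \mathbf p\in S'\setminus S. \tag{5}$$
*Then adding $\operatorname{sign}(A(\mathbf k))\,\mathbf k$ to $\mathcal G$ and replacing $\Delta$ by*
$$\{W+\mu A:\ W\in\Delta,\ \mu>-W(\mathbf k)/A(\mathbf k)\}$$
*gives a partial frame on $S'$.*

**Proof.** By the rank assumption, a form agrees with $W$ on $S$ exactly when it agrees on $S'$ with $W+\mu A$ for some $\mu$. It is then positive on the new member exactly when $\mu>-W(\mathbf k)/A(\mathbf k)$. In that case (5) shows that it has the sign of $A$ throughout $S'\setminus S$. □

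### 5.2. The elimination step

**Theorem 5.** *Let $\mathcal F$ be a frame on $B^N$, and let $\mathbf h$ be an improper member with an expansion of length $L$. There is a frame $\mathcal F'$ on a cube with $O(L^2)$ additional variables such that*

1. *the function of $\mathcal F'$ becomes the function of $\mathcal F$ when the additional variables are set to 0;*
2. *the improper members of $\mathcal F'$ are those of $\mathcal F$ other than $\mathbf h$, padded with zeros;*
3. *each of them that had an expansion in $\mathcal F$ has an expansion of the same length in $\mathcal F'$.*

**Proof.** Write the expansion as $\mathbf h=\sum_{\iota\in I}\lambda_\iota\mathbf q_\iota$, and take $Y\subseteq B^e$ from Lemma 6.

*Step 1: a chain of sections.* Let $Q=B^{2e}$, with points written as $(\mathbf y,\mathbf y')$. For $i\in[e]$ put $A_i=y_i'-y_i$, and for $0\le i\le e$ put
$$Y_i=\{(\mathbf y,\mathbf y')\in Q:\ \mathbf y\in Y,\ y_j'=y_j\text{ for all }j>i\}.$$

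Choose a basis of the span of $Y$ from among the points of $Y$. Extend it by unit directions $\mathbf u_{e+1},\dots,\mathbf u_m$ to a basis $\mathcal B$ of $\mathbb R^{e+1}$, where $m\le2e$. Every vector of $\mathcal B$ has $O(1)$ non-zero coordinates. By Hadamard's inequality, there is $K$ with $1\le K\le2^{O(L)}$ that bounds the absolute value of each determinant obtained from $\mathcal B$ by replacing one vector with a point of $B^e$.

For $e<i\le m$, let $A_i(\mathbf y)$ be the determinant obtained by replacing $\mathbf u_i$ with $\mathbf y$, and put
$$Y_i=\{(\mathbf y,\mathbf y')\in Q:\ A_j(\mathbf y)=0\text{ for all }j>i\}.$$
By assertion 2 of Lemma 6, this formula also describes $Y_e=Y\times B^e$. Hence $Y_m=Q$ and
$$Y_{i-1}=\{\mathbf p\in Y_i:A_i(\mathbf p)=0\}\qquad(i\in[m]).$$
The rank grows by exactly one at each step. For $i\le e$ this holds because $Y_i$ is affinely equivalent to $Y\times B^i$. For $i>e$ it holds because each $\mathbf 0+\mathbf u_j$ is a point of $B^e$. All forms $A_i$ have integer coefficients and satisfy $|A_i|\le K$ on $Q$.

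*Step 2: a partial frame on $B^N\times Y_0$.* Let $\mathcal G_0$ consist of the members of $\mathcal F$ other than $\mathbf h$, padded with zeros, and the vectors
$$\operatorname{sign}(\lambda_\iota)\,(\mathbf q_\iota,\mathbf y_\iota,\mathbf y_\iota),\qquad\iota\in I. \tag{6}$$
It has $N+|I|$ members, which is the rank of $B^N\times Y_0$ by assertion 1 of Lemma 6.

Every form agrees on $B^N\times Y_0$ with a form $w(\mathbf x)+\psi_0(\mathbf y)$ in which $\psi_0$ vanishes at the point $\mathbf 0$ and on $\mathbf u_{e+1},\dots,\mathbf u_m$. Let $\Delta_0$ be the set of forms of this shape that are positive on $\mathcal G_0$. If $\sigma_\iota>0$ is the value of such a form on the vector (6), then
$$\psi_0(\mathbf y_\iota)=-w(\mathbf q_\iota)+\operatorname{sign}(\lambda_\iota)\sigma_\iota,\qquad w(\mathbf h)=\sum_\iota|\lambda_\iota|\sigma_\iota. \tag{7}$$
Hence $w(\mathbf h)>0$, and $w$ is admissible for $\mathcal F$. Conversely, given an admissible $w$, choose positive numbers $\sigma_\iota$ satisfying the second equation in (7). By Lemma 6 the first equation then defines a form $\psi_0$. So $\Delta_0$ is non-empty.

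The value of a member of $\Delta_0$ at $(\mathbf x,\mathbf y_\iota,\mathbf y_\iota)$ is
$$w(\mathbf x)-w(\mathbf q_\iota)+\operatorname{sign}(\lambda_\iota)\sigma_\iota.$$
We have $\sigma_\iota<w(\mathbf h)$, and $\mathbf q_\iota$ is isolated. So for $\mathbf x\ne\mathbf q_\iota$ this value has the sign of $w(\mathbf x)-w(\mathbf q_\iota)$. That sign does not depend on $w$, because the difference never vanishes on the convex set of admissible forms. The signs at the remaining points are fixed by (6) and by $\mathcal F$. Thus $(\mathcal G_0,\Delta_0)$ is a partial frame.

We record two more properties. First, *all the forms $\psi_0$ induce the same strict order on $Y$*. Indeed, $\psi_0(\mathbf y_\iota)<0=\psi_0(\mathbf 0)$ by (7) and isolation. For distinct indices $\iota,\iota'$ with $\mathbf q_\iota\ne\mathbf q_{\iota'}$, we have
$$\sigma_\iota+\sigma_{\iota'}<w(\mathbf h)<|w(\mathbf q_\iota)-w(\mathbf q_{\iota'})|,$$
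so the comparison is decided by the fixed sign of $w(\mathbf q_\iota)-w(\mathbf q_{\iota'})$. If $\mathbf q_\iota=\mathbf q_{\iota'}$, then $\lambda_\iota$ and $\lambda_{\iota'}$ have opposite signs, and (7) decides it.

Second, put $D=\max_{B^N}w$, which is positive. By (7), $|\psi_0|\le2D$ on $Y$. Cramer's rule for the basis $\mathcal B$ then gives
$$|\psi_0|\le2(e+1)KD\quad\text{on }B^e. \tag{8}$$

*Step 3: from $Y_i$ to $Y_{i+1}$.* By repeated use of Lemma 7 we construct partial frames $(\mathcal G,\Delta)$ on the sets $\Omega\times Y_i$. Here $\Omega$ is the cube of the $N$ original variables and the *auxiliary* variables introduced so far. We may replace $A_j$ by $-A_j$ when it is first used. Each $W\in\Delta$ will be the sum of $w(\mathbf x)$, a weighted sum of the auxiliary variables, and
$$\psi_i=\psi_0+\mu_1A_1+\dots+\mu_iA_i,$$
where $w+\psi_0\in\Delta_0$. For such a form, put
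$$\beta_i=D+\max_Q\psi_i-\min_Q\psi_i,\qquad D^+=\max_{\Omega\times Y_i}W,\qquad D^-=-\min_{\Omega\times Y_i}W.$$
The values of $W$ on $\Omega\times Y_i$ include those of $w+\psi_0$ on $B^N\times Y_0$, so $D^+\ge D$ and $D^->0$. With $C=5(e+1)K$, we maintain the following conditions for all $W\in\Delta$:

- (a) the weight of each auxiliary variable has a sign independent of $W$ and exceeds $D$ in absolute value;
- (b) $\mu_j>2\beta_{j-1}$ for $j\in[i]$;
- (c) $\beta_i\le CD^+$.

By (8) they hold at the start. Suppose they hold for some $i<m$.

Let $T$ be a non-empty level set of $A_{i+1}$ in $Y_{i+1}$, for example $T=Y_i$. We claim that *one point of $\Omega\times T$ minimizes all $W\in\Delta$ simultaneously, and likewise one point maximizes them*. The optimal point of $\Omega$ is determined by the signs of the weights. By (b), the form $\psi_i$ compares points of $Q$ lexicographically by $A_i,\dots,A_1$ and then by $\psi_0$.

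If $i<e$, then $T\subseteq Y\times B^e$, and the claim follows from the fixed order on $Y$. If $i\ge e$, then $T=T'\times B^e$ for some $T'$. The optimal $\mathbf y'$ is then determined by the fixed signs of its weights $\pm\mu_j$. For this $\mathbf y'$, the values of $A_1,\dots,A_e$ determine $\mathbf y$, so $\psi_0$ is never needed to break a tie. This proves the claim.

We can therefore introduce an auxiliary variable $z$ in two ways. Pad $\mathcal G$ with zeros, give $z$ weight 0 in all forms of $\Delta$, and apply Lemma 7 with $A=-z$ or $A=z$. For $\mathbf k$ take, respectively, the common maximizer or minimizer on $\Omega\times Y_i$, extended by $z=1$.

- In the first case $z$ receives a weight less than $-D^+$. The value $D^+$ is unchanged, and $D^-$ increases by more than $D^+$.
- In the second case $z$ receives a weight greater than $D^-$. The value $D^-$ is unchanged, and $D^+$ increases by more than $D^-$.

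A negative variable followed by a positive one more than doubles $D^+$. Add $\lceil\log(3KC)\rceil=O(L)$ such pairs and then two more negative variables. Condition (a) is preserved. Writing $\beta=\beta_i$, we now have by (c)
$$D^+\ge3K\beta,\qquad D^->2D^+. \tag{9}$$

Let $A=A_{i+1}$, and let $\alpha$ be the least value of $|A|$ on $Y_{i+1}\setminus Y_i$. Then $1\le\alpha\le K$. Choose the sign of $A$ so that it takes the value $\alpha$ there. Let $\mathbf k$ be the common minimizer of the forms $W$ among the points of $\Omega\times Y_{i+1}$ with $A=\alpha$. All values of $W$ on $\Omega\times Q$ lie in $[-D^--\beta,\,D^++\beta]$, and
$$\frac{W(\mathbf k)}{A(\mathbf k)}\le-\frac{D^--\beta}{\alpha}.$$

We verify (5) for $S'=\Omega\times Y_{i+1}$. If $A(\mathbf p)=\alpha$, it holds by the choice of $\mathbf k$. If $A(\mathbf p)\ge\alpha+1$, then $D^-\ge(2\alpha+1)\beta$ by (9), and so
$$\frac{W(\mathbf p)}{A(\mathbf p)}\ge-\frac{D^-+\beta}{\alpha+1}\ge-\frac{D^--\beta}{\alpha}.$$
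If $A(\mathbf p)\le-\alpha$, then $D^-\ge D^++2\beta$ by (9), and so
$$\frac{W(\mathbf p)}{A(\mathbf p)}\ge-\frac{D^++\beta}{\alpha}\ge-\frac{D^--\beta}{\alpha}.$$

Lemma 7 now gives a partial frame on $\Omega\times Y_{i+1}$ in which
$$\mu_{i+1}>(D^--\beta)/\alpha\ge5\beta.$$
This proves (b). Moreover, $\beta_{i+1}\le\beta+2K\mu_{i+1}\le3K\mu_{i+1}$. The new value of $D^+$ is at least $D^+-\beta+\alpha\mu_{i+1}\ge\mu_{i+1}$. This proves (c) and completes the induction.

*Step 4: conclusion.* For $i=m$ we have a partial frame on the whole cube $\Omega\times Q$. Let $\mathcal F'$ be its list of vectors. Its admissible forms are exactly the members of $\Delta$. The number of additional variables is $2e+m\cdot O(L)=O(L^2)$.

Each variable of $Q$ has non-zero weight in some $A_j$. Consider the last such $j$. By (b), the final weight of the variable has a fixed sign and absolute value at least $\mu_j-\beta_{j-1}>D$. Together with (a), this shows that every additional variable has a weight of fixed sign exceeding $D$ in absolute value. The original variables have the same weights as in $w$. So $\mathcal F'$ is a frame.

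Setting the additional variables to 0 turns $W$ into $w$, which proves assertion 1. All vectors added to the list were proper, which proves assertion 2.

Finally, let $\mathbf a$ be the assignment to the additional variables that gives the value 1 exactly to those of positive weight. Let $\theta\ge0$ be its contribution to $W$, so that $W(\mathbf x,\mathbf a)=w(\mathbf x)+\theta$. For any other assignment $\mathbf a'$ and any $\mathbf x$,
$$W(\mathbf x,\mathbf a')<D+\theta-D=\theta.$$
Hence $W(\mathbf q,\mathbf a)-W(\mathbf x,\mathbf a')>w(\mathbf q)$ for every point $\mathbf q$. It follows that if $\mathbf q$ is isolated in $\mathcal F$, then $(\mathbf q,\mathbf a)$ is isolated in $\mathcal F'$. Appending $\mathbf a$ to all points of an expansion gives an expansion of the padded vector, because the coefficients sum to zero. This proves assertion 3. □

## 6. The main theorem and its consequences

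**Theorem 6.** *There is an absolute constant $c_0$ with the following property. For every $n\ge2$, every threshold function $f$ of $n$ variables and every $N\ge n+c_0\log^2n$, there is a function $g\in\mathcal T_N$ such that*
$$g(x_1,\dots,x_n,0,\dots,0)=f(x_1,\dots,x_n).$$

**Proof.** By adding irrelevant variables to $f$ and increasing $c_0$, we may assume that $n$ is sufficiently large. Take the frame of Theorem 4 and eliminate its improper members one at a time by Theorem 5. The lengths of the remaining expansions do not change, so the process adds $O(\log^2n)$ variables in total.

The final frame has only proper members. By Lemma 2 its function has minimum specification number, and it becomes $f$ when all additional variables are set to 0. Lemma 1 allows us to increase the number of variables to exactly $N$. □

Our first application concerns weights. Every threshold function of $n$ variables can be represented with integer weights of absolute value at most $2^{\frac12n\log n+O(n)}$ [13]. Some require a weight of absolute value at least $2^{\frac12n\log n-O(n)}$. This was proved by Håstad [5] when $n$ is a power of two and by Alon and Vu [1] for all $n$.

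**Corollary 1.** *There are functions in $\mathcal T_N$ for which every representation with integer weights has a weight of absolute value at least $2^{\frac12N\log N-O(N)}$.*

**Proof.** Apply Theorem 6 to a function from [1] with $n=\lfloor N-c_0\log^2N\rfloor$ variables. A representation of $g$ restricts to one of $f$, and $n\log n=N\log N-O(\log^3N)$. □

Zuev [15] proved that there are $2^{(1-o(1))n^2}$ threshold functions of $n$ variables. In Theorem 6 the function $g$ determines $f$, so the same choice of $n$ gives the following.

**Corollary 2.** $|\mathcal T_N|=2^{(1-o(1))N^2}$.

We turn to inductive descriptions. The term "operation" is not formally defined in [12], so we fix a meaning. An *operation* assigns to each congruence class of functions of $n$ variables a possibly empty set of *outcomes*, each a congruence class of functions of more than $n$ variables. The operations of [12] are determined by a choice of at most two variables of a positive representative, so they have $O(n^2)$ outcomes. The next statement also covers operations that depend on an arbitrary partial assignment to the variables.

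**Corollary 3.** *Let $1\le c<4$. The class $\bigcup_N\mathcal T_N$ cannot be generated, up to congruence, from finitely many functions by finitely many operations, each having $O(c^n)$ outcomes on functions of $n$ variables.*

**Proof.** Suppose the operations together have at most $Cc^n$ outcomes on each class of functions of $n$ variables. A derivation visits each number of variables at most once. So each initial function yields at most
$$\prod_{n<N}(1+Cc^n)=2^{(\frac12\log c)N^2+O(N)}$$
classes of functions of $N$ variables. Each class contains at most $2^NN!$ functions. Since $\frac12\log c<1$, Corollary 2 shows that these classes do not cover $\mathcal T_N$ for large $N$. □

## 7. Concluding remarks and open problems

Let $\operatorname{ext}(n)$ be the least $k$ such that every threshold function of $n$ variables is a restriction of a function in $\mathcal T_{n+k}$. We have shown that $\operatorname{ext}(n)=O(\log^2n)$.

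One additional variable is not always enough. By Lemmas 3 and 7 of [12], a function in $\mathcal T_4$ or $\mathcal T_5$ either is obtained from a smaller member of the class by adding a variable, or becomes constant under each of two complementary assignments to some pair of variables. Fixing a variable of a function in $\mathcal T_5$ therefore leaves a function that has such a pair or can be made constant by fixing one variable. The function "at least two of four" has neither property, so $\operatorname{ext}(4)\ge2$.

We have no lower bound that grows with $n$, and the order of $\operatorname{ext}(n)$ remains open. It would be interesting to know whether it is unbounded, and whether $O(\log n)$ variables always suffice.

Corollary 3 concerns operations that act on one function and increase the number of variables. It leaves open whether the class has a natural finite description by moves that may also remove variables. Finally, our proof uses a vertex of a polyhedron with exponentially many constraints and a simplicial region of an arrangement of exponential size. We do not know whether an extension as in Theorem 6 can be computed in polynomial time from the weights of $f$.
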